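# OPTIMAL FLEET SIZE UNDER A STATIONARY WAITING CONSTRAINT, SHARP ASYMPTOTICS FOR THE OSUNA–NEWELL BUS SERVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper takes up the question behind Vázquez-Abad and Fenn (2016): how many buses are needed to meet a stationary constraint on waiting times, if they are dispatched optimally? We answer it asymptotically, over all history-dependent policies, in the model of Osuna and Newell (1972), which has one depot, independent round trips and unlimited bus capacity. Let $m$ be the fleet that constant trip times would require, and let $m$ grow with the shape of the trip distribution fixed. We assume a regular trip density with bounded hazard rate, and a waiting criterion with positive curvature $\theta$. The optimal fleet is then $m+(\alpha+o(1))(\theta m)^{1/3}$, where $-\alpha=-2.338\ldots$ is the first zero of the Airy function. It is attained by a rule that watches only the depot. The best constant headway needs order $\sqrt m$ spare buses. If trips have a positive minimum duration, knowing exactly when each bus on the road will return changes only the constant, to $1.255\ldots$

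## 1 INTRODUCTION

We study the joint choice of a fleet size and a dispatching policy for a bus service with random trip times. The motivation is the airport problem of Vázquez-Abad (2013) and Vázquez-Abad and Fenn (2016), which asks for the smallest fleet $b$ such that at most 5% of passengers wait more than ten minutes. Those papers represent optimal scheduling by a single number $u$, the headway, and search over $(u,b)$ by simulation. Such a search cannot tell how many buses are needed when *every* way of dispatching them is allowed, or how many are lost by using a constant headway.

The difficulty is that the state of the system contains the elapsed trip time of every bus, and each decision affects the supply of buses one trip later. Osuna and Newell (1972) formulated the basic version of this control problem as a dynamic program and analyzed it for one and two vehicles. To our knowledge no sharp result has been available for large fleets.

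Section 2 gives the model, the regularity assumptions and the results. As the nominal fleet $m$ grows, the optimal number of spare buses is of order $m^{1/3}$, with an explicit constant that does not depend on the shape of the trip distribution. A constant headway needs order $m^{1/2}$. Section 3 contains the proofs. Their main step uses Wiener's Tauberian theorem to show that an efficient policy cannot usefully steer the rate at which its own buses return. Section 4 applies the results to the mean waiting time and to a probability constraint at a car park.

## 2 FLEET SIZE UNDER A STATIONARY CONSTRAINT

All $b$ buses start at a depot. Departures take place at finite times $0=t_0\le t_1\le t_2\le\cdots$, and trip $n\ge1$ returns at time $t_n+mS_n$, where the $S_n$ are i.i.d. with mean one. Let $D(t)$ and $R(t)$ count the departures and returns in $[0,t]$. The number of buses in the depot, $Q=b-D+R$, must remain nonnegative.

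Passengers arrive at a constant rate and take the next bus. A wait of length $x$ has penalty $k(x)$, and the constraint is

$$\mathscr G=\limsup_{T\to\infty}\mathscr G_T\le c,\qquad \mathscr G_T=\frac1T\,\mathbb E\int_0^Tk(t_{D(t)+1}-t)\,dt. \tag{1}$$

For $k(x)=x$ this bounds the mean wait. When $k$ is a distribution function, it bounds the probability that the wait exceeds an independent tolerance. Write $\phi(h)=\int_0^hk$.

Let $U$ be an independent source of randomization and put $\mathcal H_n=\sigma(U,S_1,\ldots,S_n)$. Let $\mathcal F_t$ be generated by $U$ and by the times and trip numbers of the returns up to $t$. We compare three classes of policies.

- A policy is *informed* if each $t_n$ is $\mathcal H_{n-1}$-measurable. The dispatcher may know the exact return time of every bus that has left.
- An informed policy is *causal* if each $t_n$ is an $\mathcal F_t$-stopping time. The dispatcher may use the whole observed history. This is the class of Osuna and Newell (1972).
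- Under the *constant headway* $u>0$, $t_n$ is the first time from $t_{n-1}+u$ onwards at which a bus is available.

Call $b_I\le b_C\le b_H$ the smallest fleets for which (1) can be met in the respective classes.

**Assumptions.**

(A). $\mathbb ES_1^3<\infty$, and $S_1$ has a density $f$ of bounded variation. The hazard rate is bounded: $f\le\rho\bar F$, where $\bar F(x)=\mathbb P(S_1>x)\mathbf 1_{\{x\ge0\}}$.

(B). The penalty $k$ is nonnegative and nondecreasing, and grows at most linearly. There is $h^*>0$ with $\phi(h^*)=ch^*$, and $k$ is differentiable at $h^*$ with $k'(h^*)>0$.

(C). There is $s_0>0$ with $S_1\ge s_0$ almost surely. This is needed only for the upper bound in Theorem 2.

Assumption (A) covers, for example, exponential, Erlang and lognormal trips, with or without a shift. In (B), $h^*$ is the longest perfectly regular headway that satisfies (1), and $k(h^*)>c$. The *curvature* of the criterion is

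$$\theta=\frac{h^*k'(h^*)}{2(k(h^*)-c)}.$$

We take $h^*$ as the unit of time. Then $m$ is the mean trip measured in headways, and $\lceil m\rceil$ buses would suffice if trips were constant. All limits are for $m\to\infty$ with $f$, $k$ and $c$ fixed.

Let $-\alpha$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $\hat r$ minimize $W(r)+r^2$ for a two-sided standard Brownian motion $W$. The law of $\hat r$ is Chernoff's distribution, with $\mathbb E\hat r^2=0.26355\ldots$ (Groeneboom and Wellner 2001). Our two constants are

$$\alpha=2.3381\ldots,\qquad \beta=3\cdot2^{2/3}\,\mathbb E\hat r^2=1.2551\ldots$$

**Theorem 1** Under (A) and (B),
$$b_C=m+(\alpha+o(1))(\theta m)^{1/3}.$$
The upper bound is attained by an explicit rule that uses neither $f$ nor the elapsed trip times.

**Theorem 2** Under (A) and (B), $b_I\ge m+(\beta-o(1))(\theta m)^{1/3}$. If (C) also holds, then
$$b_I=m+(\beta+o(1))(\theta m)^{1/3}.$$

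**Theorem 3** Under (A) and (B), $b_H=m+\Theta(\sqrt m)$.

Barnett and Kleitman (1973) extended the one-vehicle solution to several stops. Work on larger fleets, such as Xuan, Argote, and Daganzo (2011) and Zhen et al. (2026), optimizes within families of linear holding rules, in models that include boarding effects. The exponent $1/3$ is known in dynamic pricing. Kim and Randhawa (2018) obtained it for large Markovian queues, through a Brownian drift control problem of the kind that underlies Theorem 1. Closest to our setting, Balseiro, Ma, and Zhang (2023) treat reusable resources with general usage times. They obtain exponent $1/2$ for static prices and, up to logarithms, exponent $1/3$ for the best stock-dependent prices. They use the product-form stationary law of a loss system with Poisson admissions, which is not available for timed departures or for history-dependent policies. The drift in our rule is that of the diffusion of Ferrari and Spohn (2005), and the convex minorant behind Theorem 2 was studied by Groeneboom (1989).

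## 3 OPTIMAL DISPATCHING VIA THE DEPOT STOCK

Throughout this section $b\le2m$, $s=b-m$ and $K=(\theta m)^{1/3}$. For a horizon $T$ write

$$\langle X\rangle=\frac1T\mathbb E\int_0^TX(t)\,dt,\qquad \|X\|_q=\langle|X|^q\rangle^{1/q},\qquad \langle X;B\rangle=\langle X\mathbf 1_B\rangle,\qquad \bar{\mathbb P}(B)=\langle\mathbf 1_B\rangle.$$

The departures cut $[0,T]$ into $D(T)+1$ pieces, whose lengths $h_n$ are the headways, the last one truncated at $T$. For quantities $y_n$ attached to the pieces put $[y]=T^{-1}\mathbb E\sum_ny_n$, and let $\lambda=[1]$.

We omit terms that vanish as $T\to\infty$ for fixed $m$ and a fixed policy. Formally, $T$ is any horizon so large that these terms are below $e^{-m}$. Constants $C$ never depend on $m$ or $T$.

### 3.1 Accounting for the Spare Buses

Define the convex function

$$d(h)=\frac{\phi(h)-ch}{k(1)-c}-(h-1)=\int_1^h\frac{k(x)-k(1)}{k(1)-c}\,dx.$$

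By (B), there is $c_0>0$ such that

$$c_0\min\{(h-1)^2,|h-1|\}\le d(h)\le C(h-1)^2,\qquad d(h)\sim\theta(h-1)^2\ \text{ as }h\to1. \tag{2}$$

Spare buses either stand in the depot or compensate for irregular headways, as the next lemma shows.

**Lemma 1** For every informed policy, $m\lambda=b-\langle Q\rangle$ and

$$\frac{m(\mathscr G_T-c)}{k(1)-c}\ \ge\ \langle Q\rangle+m[d(h)]-s. \tag{3}$$

Equality holds if the headways are bounded away from zero and $t_{n+1}-t_n\le3+mS_n$, where $S_0=0$.

*Proof.* For any $A>0$,

$$\sum_{n\le D(T)}\min(mS_n,A)-Ab\ \le\ \int_0^T(b-Q)\,dt\ \le\sum_{n\le D(T)}mS_n.$$

The event $\{t_n\le T\}$ is independent of $S_n$. Take expectations, and let $T$ and then $A$ tend to infinity, to get the first claim. Since $k$ is nondecreasing,

$$\mathscr G_T-c\ge[\phi(h)-ch]=(k(1)-c)([d(h)]+1-\lambda),$$

which gives (3). Only the last piece causes an inequality. Under the additional conditions $D(T)=O(T)$, so that piece contributes at most a constant times $1+m^2\mathbb E\max_{n\le O(T)}S_n^2$. This is $o(T)$. □

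### 3.2 The Return Rate

For a function $\chi$ put $\chi_m(t)=\chi(t/m)/m$. Define

$$\Lambda(t)=\sum_{n\ge1}(f/\bar F)_m(t-t_n)\mathbf 1_{\{t_n\le t<t_n+mS_n\}},\qquad \bar\Lambda=f_m*dD.$$

We always have $\Lambda\le2\rho$. Under a causal policy the history reveals about an unfinished trip only that it has not ended, so $\Lambda$ is the $\mathcal F_t$-intensity of $R$. The symbol $\mathcal E$ denotes any process with $\|\mathcal E\|_q\le C_qm^{-1/2}$ for all finite $q$, with constants independent of the policy.

**Lemma 2** Consider an informed policy. Let $Y$ be nondecreasing and zero for $t<0$, with $|Y-D|\le1$, and let $v=dY-dt$ on $[0,T]$. Then

$$\bar F_m*v=\frac{s-Q}m+\mathcal E,\qquad \Lambda-1=f_m*v+\mathcal E,\qquad \Lambda-\bar\Lambda=\mathcal E. \tag{4}$$

For each $\eta>0$ there are a function $\chi\ge0$ with $\int\chi\le\eta$ and finitely many shifts $\tau_j$, depending only on $f$ and $\eta$, such that

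$$|\Lambda(t)-1|\le(\chi_m*|v|)(t)+C_\eta\Big(\frac1m\sum_j|Q(t-m\tau_j)-s|+\mathcal E(t)\Big) \tag{5}$$

whenever $t$ is at least $m\max_j|\tau_j|$ from both ends of $[0,T]$. Consequently,

$$\|\Lambda-1\|_q\le\eta\|v\|_q+C_\eta\big(\|Q-s\|_q/m+m^{-1/2}\big),\qquad q=1,2. \tag{6}$$

Here $\|v\|_1$ is the expected total variation per unit time, and $v$ is identified with its density when it has one.

*Proof.* Fix $t$ and let $I_n$ indicate that trip $n$ is under way. Its conditional mean given $\mathcal H_{n-1}$ is $\bar I_n=\bar F(t-t_n)$. Both $(b-Q)/m-\bar F_m*dD$ and $\Lambda-\bar\Lambda$ are sums of the martingale differences $I_n-\bar I_n$, with predictable weights at most $C/m$.

We use two inequalities from Burkholder (1973). The $L^q$ norm of a martingale is at most $C_q$ times that of its square function, for $q\ge2$. The $L^q$ norm of $\sum\bar I_n$ is at most $C_q$ times that of $\sum I_n$, for $q\ge1$. Since $\sum I_n\le b$ and $(I_n-\bar I_n)^2\le I_n+\bar I_n$, both martingale sums are of type $\mathcal E$. Integration by parts shows that replacing $dD$ by $dY$ changes either convolution by $O(1/m)$, because the kernels have bounded variation. Both kernels integrate to one, so (4) follows.

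The Fourier transform of $\bar F$ is $(1-\mathbb Ee^{-i\omega S_1})/(i\omega)$ for $\omega\ne0$, and it is one at zero. It never vanishes, because $S_1$ has a density. Wiener (1932) proved that the translates of such a function span a dense subspace of $L^1(\mathbb R)$. Choose a finite combination for which $\chi=|f-\sum_ja_j\bar F(\cdot-\tau_j)|$ has integral at most $\eta$. Substituting the first identity of (4) into the second gives (5). Young's inequality gives (6), since $\Lambda$ is bounded near the ends of $[0,T]$. □

Suppose now that $R$ has intensity $\Lambda$. Let $Z\ge0$ be a bounded adapted process that jumps by one at each return and otherwise has velocity $-(1+v)$. For continuous $p$ put $\bar p(z)=\int_z^{z+1}p$. A primitive of $p$, evaluated at $Z$, is bounded and so has zero average drift. Hence

$$\langle v\,p(Z)\rangle=\langle(\bar p-p)(Z)\rangle+\langle(\Lambda-1)\bar p(Z)\rangle. \tag{7}$$

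When $p$ is concave, $\bar p-p\le p'/2$. An *empty period* is a maximal interval on which $Z=0$.

**Lemma 3** In this setting, suppose that each piece $n$ contains at most one empty period, of length $I_n\le mS_{n-1}$, and that $\bar{\mathbb P}(Z=0,\Lambda<1/2)=O(m^{-5})$. Then
$$[I+I^2]\le5\,\bar{\mathbb P}(Z=0)+O(1/m).$$

*Proof.* Let $a(t)$ be the elapsed length of the current empty period, with $a=0$ when $Z>0$. Then $[I]=\bar{\mathbb P}(Z=0)$, $[I^2]=2\langle a\rangle$ and $\langle a^2\rangle\le\lambda m^3\mathbb ES_1^3$. Every empty period ends at the next return, so integrating $a(t-)$ against $dR$ gives $\langle\Lambda a\rangle\le\bar{\mathbb P}(Z=0)$. By the Cauchy–Schwarz inequality,
$$\langle a\rangle\le2\langle\Lambda a\rangle+\|a\|_2\,O(m^{-5/2})\le2\,\bar{\mathbb P}(Z=0)+O(1/m).\qquad\square$$

### 3.3 Lower Bound for Causal Policies

For $x>0$ let $\gamma(x)=-\mathrm{Ai}'(x-\alpha)/\mathrm{Ai}(x-\alpha)$. The Airy equation gives

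$$x+\gamma'(x)-\gamma(x)^2=\alpha. \tag{8}$$

The function $\mathrm{Ai}$ is entire of order $3/2$, and its zeros $-\alpha_j$ are real. Its Hadamard product therefore gives $\gamma'(x)=\sum_j(x+\alpha_j-\alpha)^{-2}$. Thus $\gamma$ is increasing and concave, and $\gamma'(\infty)=0$. Since $\mathrm{Ai}''(-\alpha)=0$, the function $\gamma(x)+1/x$ tends to zero at the origin. It follows that

$$0\le\gamma(x)+1/x\le Cx,\qquad \gamma'(x)\le x^{-2}+C. \tag{9}$$

Also $\gamma>0$ on $[\alpha,\infty)$, and $\gamma(x)\sim\sqrt x$ at infinity by (8).

Consider any informed policy that satisfies (1) with $s\le3K$. Larger values of $s$ already obey the lower bounds of Theorems 1 and 2. Lemma 1 gives

$$\langle Q\rangle+m[d(h)]\le s\le3K. \tag{10}$$

Call a piece *regular* if $|h_n-1|\le K^{-1/2}$. By (2), $|h-1|\le1/K+CKd(h)$ always, and $|h-1|\le CK^{1/2}d(h)$ on irregular pieces. Therefore

$$[\,|h-1|\,]=O(1/K),\qquad [\,|h-1|\mathbf 1_{\rm irregular}]=O(K^{-3/2}). \tag{11}$$

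Take $Y(t)=D(t)+\min(t-t_{D(t)},1)$. The variation of $v$ on piece $n$ is at most $|h_n-1|$. Since $\eta$ is arbitrary in (6), we obtain

$$\|\Lambda-1\|_1+\|\bar\Lambda-1\|_1=o(1/K). \tag{12}$$

*Proof of the lower bound in Theorem 1.* Fix $\varepsilon>0$ and a large $A$. Choose a smooth nondecreasing $\kappa$ with $\kappa(y)\le y$, equal to $y$ for $y\le A$ and constant for $y\ge A+1$. On $[-\varepsilon/2,\infty)$ the function $\gamma_\varepsilon(x)=\kappa(\gamma(x+\varepsilon))$ and its first two derivatives are bounded, and

$$x+\gamma_\varepsilon'(x)-\gamma_\varepsilon(x)^2\ge\alpha-2\varepsilon. \tag{13}$$

Indeed, the left side is $\alpha-\varepsilon$ where $\gamma(x+\varepsilon)\le A$. Elsewhere it is at least $x-\gamma(x+\varepsilon)^2=\alpha-\varepsilon-\gamma'(x+\varepsilon)$, which suffices for large $A$.

Let $p(z)=\gamma_\varepsilon(z/K)/K$ and $Z=b+R-Y\in[Q-1,Q]$. We follow a primitive of $p$ along $Z$. A return adds $\bar p(Z)$, and the passage of time subtracts $p(Z)\,dt$. Piece $n$ also contributes a correction $J_n$: if $h_n>1$ then $Y$ stands still for a time $h_n-1$, and if $h_n<1$ then $Y$ jumps by $1-h_n$. In both cases the mean value theorem gives $J_n=(h_n-1)p(z_n)$. Here $z_n$ is within $1+\nu_n$ of all values of $Z$ on the piece, and $\nu_n$ counts the returns in the piece.

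For a causal policy we thus have $\langle\Lambda\bar p(Z)-p(Z)\rangle+[J]=0$. Using $p=O(1/K)$, $p''=O(K^{-3})$ and (12),

$$\langle p'(Z)\rangle=-2[J]+o(K^{-2}).$$

Irregular pieces contribute $O(K^{-5/2})$ by (11). Since $(p^2)'=O(K^{-3})$, a regular piece satisfies

$$-2J_n\le(h_n-1)^2+p(z_n)^2\le(1+o(1))\Big(\frac{d(h_n)}\theta+\int_{\text{piece }n}p(Z)^2dt\Big)+\frac{C(1+\nu_n)}{K^3}.$$

As $[1+\nu]\le2\lambda\le4$, we conclude that $\langle(p'-p^2)(Z)\rangle\le[d(h)]/\theta+o(K^{-2})$. Multiply by $K^3=\theta m$ and add $\langle Z\rangle\le\langle Q\rangle$. Then (13) and (10) give $(\alpha-2\varepsilon)K\le s+o(K)$. □

### 3.4 The Airy Rule

For $z\ge0$ write $y=z+2$ and $x=y/K$, and define

$$g(z)=\gamma(x)/K+yK^{-5/2}.$$

The second term serves only to control very large stocks. The function $g$ is increasing and concave, and (8) and (9) give

$$0\le g+\frac1y\le\frac{Cy}{K^2},\qquad g'\le g^2+\frac{\alpha-x}{K^2}+3K^{-5/2}. \tag{14}$$

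For the second bound, note that $g^2\ge\gamma^2/K^2-2K^{-5/2}$. The first bound shows that $g\ge-1/2$. It also shows that $g(z+1)>0$ forces $z\ge K/C$, so by (9),

$$g(z+1)>0\quad\Longrightarrow\quad g(z+1)-g(z)\le CK^{-2}. \tag{15}$$

The *stock* $Z$ starts at $b$, jumps by one at each return, and decreases at rate $1+g(Z)$ while positive. Put $Y_0=b+R-Z$. This process is continuous, with derivative $1+v_0$, where

$$v_0=g(Z)\mathbf 1_{\{Z>0\}}-\mathbf 1_{\{Z=0\}}.$$

The *Airy rule* dispatches a bus whenever $Y_0$ reaches a new integer. It is causal, and under it $Q=\lceil Z\rceil$.

For later use we analyze a wider class. A *perturbation* of the rule is an informed policy under which $R$ has intensity $\Lambda$, and which dispatches whenever a Lipschitz process $Y$ with $Y(0)=0$ reaches a new integer. We require that $Y=Y_0$ in a neighborhood of $\{Z=0\}$, that $Y'=1+v\ge1/3$ on $\{Z>0\}$, and that for some constant $A$,

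$$|Y-Y_0|\le AK,\qquad |v|\le|v_0|+A/K.$$

The rule is a perturbation of itself. In the next lemma $x$, $y$, $g$ and all test functions are evaluated at $Z$.

**Lemma 4** Let $0\le s\le3K$ and $V=x+K^2v_0^2$. Under any perturbation, equality holds in (3), and

(a) $\langle V\rangle\le\alpha+o(1)$, $\|\Lambda-1\|_2=o(1/K)$ and $\bar{\mathbb P}(Z\le1)=o(K^{-2})$;

(b) $\limsup_m\langle V;V>M\rangle\le CM^{-1/4}$ for $M\ge1$, with $C$ independent of $A$;

(c) $m[d(h)]\le K^3\langle v^2\rangle+o(K)$.

*Proof.* Since $|Q-Z|\le AK+1$, the stock is bounded, and (7) holds with $v_0$ in place of $v$. We use four test functions.

*Mean cost.* Put $\delta=\|\Lambda-1\|_2$. When $x\ge3$ we have $v_0\ge ZK^{-5/2}$, so always $Z\le3K+K^{5/2}|v_0|$. Then (6) gives

$$\delta\le\eta(\|v_0\|_2+A/K)+C_{\eta,A}\big(K^{-1/2}\|v_0\|_2+K^{-3/2}\big).$$

As $g(0)\to-1/2$, we have $|v_0|\le3|g|$, and so $\delta=o(\|g\|_2+1/K)$. Take $p=g$ in (7). We have $v_0g\ge g^2$, and $|\bar g|\le|g|+CK^{-2}$ by monotonicity and (15). Thus

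$$2\langle g^2\rangle\le\langle g'\rangle+o(\langle g^2\rangle+K^{-2}).$$

Inserting (14) yields

$$\langle x+K^2g^2\rangle\le\alpha+o(1),\qquad \delta=o(1/K). \tag{16}$$

*Small stocks.* By (14), $1/x\le K|g|+C$, so $\langle x^{-2}\rangle\le C$. Take the increasing concave function $p=-y^{-1}(x+\varepsilon)^{-1/2}$. It satisfies

$$\bar p-p\le\frac{3|p|}{4y},\qquad v_0p\ge\frac{|p|}y-\frac{Cy|p|}{K^2},\qquad \|\bar p\|_2\le\|p\|_2\le\frac C{K\sqrt\varepsilon}.$$

Multiplying (7) by $4K^2$ gives $\langle x^{-2}(x+\varepsilon)^{-1/2}\rangle\le C\langle x^{-1/2}\rangle+o(1)$. Hence

$$\limsup_m\langle x^{-2};x\le\varepsilon\rangle\le C\sqrt\varepsilon. \tag{17}$$

*Large stocks.* Take $p=(g-M/K)^+$ with $M\ge1$. Then $v_0p\ge p^2$, and (15) gives $\bar p-p\le CK^{-2}\mathbf 1_{\{Kg>M/2\}}$. By (7), (16) and Chebyshev's inequality,

$$\limsup_m\big\langle((Kg-M)^+)^2\big\rangle\le C/M^2. \tag{18}$$

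Where $v_0<0$ we have $V\le3+4x^{-2}$. Where $v_0\ge0$ we have $V\le3+2K^2g^2$ by (8). So (17) and (18) prove (b), and $A$ has entered only terms that vanish in the limit. On $\{Z\le1\}$ we have $V\ge K^2/16$, whence $\bar{\mathbb P}(Z\le1)=o(K^{-2})$. With (16) this proves (a).

*Low return rates.* Take $p(z)=e^z$, so that (7) reads $\langle e^Z(1+v_0-(e-1)\Lambda)\rangle=0$. The factor in parentheses is always at least $-4\rho$, and it is at least one when $Z\ge z_1=4\rho K^{5/2}$. Therefore $\bar{\mathbb P}(Z>2z_1)\le4\rho e^{-z_1}$.

On $\{Z\le2z_1\}$ we have $|Q-s|=o(m)$ and $|v|\le C_1$ for a constant $C_1$. Everywhere both quantities are $O(m)$. Apply (5) with $\eta=1/(4C_1)$. It bounds $|\Lambda-1|$ by $1/4+o(1)+\mathcal E$, plus a term whose average is $O(me^{-z_1})$. Markov's inequality, with the tenth moment of $\mathcal E$, gives $\bar{\mathbb P}(\Lambda<1/2)=O(m^{-5})$.

It remains to prove (c). When $Z$ reaches zero, $Y=b+R$ reaches an integer. An empty period therefore begins with a departure, and it ends no later than the return of that bus. Lemma 3 applies and gives $[I+I^2]=o(K^{-2})$. The rest of headway $n$ has length $h_n'\le3$, so the conditions for equality in (3) hold. The linear growth of $k$ and Jensen's inequality, applied to $h_n'=\int dY/(1+v)$, give

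$$d(h_n)\le C(I_n+I_n^2)+\int(1+v)\,d\Big(\frac1{1+v}\Big)dt,$$

where the integrals run over the nonempty part of the headway. By (2) the integrand is at most $Cv^2$, and it is $(\theta+o(1))v^2$ where $|v|\le K^{-1/2}$. By (b), $\langle v^2;|v|>K^{-1/2}\rangle=o(K^{-2})$. Thus $[d(h)]\le\theta\langle v^2\rangle+o(K^{-2})$. □

*Proof of the upper bound in Theorem 1.* Use the Airy rule with $b=\lceil m+(\alpha+\varepsilon)K\rceil$ and $0<\varepsilon<1/2$. Lemma 4 gives
$$\langle Q\rangle+m[d(h)]\le K\langle V\rangle+o(K)\le(\alpha+o(1))K.$$
Equality in (3) then gives $\mathscr G<c$ for large $m$. □

### 3.5 Informed Policies

We first solve the limiting problem. Let $W$ be a two-sided standard Brownian motion, let $\xi(r)+r^2/4$ be the greatest convex minorant of $W(r)+r^2/4$, and put $z^*=W-\xi$. Shifting a parabola changes it by an affine function. So $(z^*,\xi')$ is a shift-invariant functional of the increments of $W$, and it is stationary and ergodic.

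**Lemma 5** Suppose that $z=z(0)+W-X\ge0$, where $X$ is locally absolutely continuous and $z$ is jointly stationary with the increments of $W$. Then

$$\mathbb Ez(0)+\mathbb E\int_0^1X'^2\,dr\ \ge\ \mathbb Ez^*(0)+\mathbb E\xi'(0)^2=\beta.$$

*Proof.* Up to a null set, $\xi'(0)\le y$ exactly when the minimizer of $W(r)+r^2/4-yr$ is positive. That minimizer has the law of $2y+4^{2/3}\hat r$. By symmetry $\xi'(0)$ has the law of $2^{1/3}\hat r$. Also $z^*(0)\le-\min_r(W(r)+r^2/4)$, which is integrable.

We may assume that the left side is finite. Put $\Delta=z-z^*$, so that $X'=\xi'-\Delta'$, and let $\Delta_M$ be $\Delta$ truncated to $[-M,M]$. The measure $d\xi'+dr/2$ is nonnegative and is carried by $\{z^*=0\}$, where $\Delta\ge0$. Integration by parts gives

$$\int_0^1\xi'\Delta_M'\,dr\le\xi'(1)\Delta_M(1)-\xi'(0)\Delta_M(0)+\frac12\int_0^1\Delta_M\,dr.$$

The boundary terms cancel in expectation. Letting $M\to\infty$ gives $2\,\mathbb E\int_0^1\xi'\Delta'\le\mathbb E\Delta(0)$. The inequality now follows from $X'^2\ge\xi'^2-2\xi'\Delta'$.

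Apply it to $z^*(a^2r)/a$ and the Brownian motion $W(a^2r)/a$. This shows that $a^{-1}\mathbb Ez^*(0)+a^2\mathbb E\xi'(0)^2$ is smallest at $a=1$. Hence $\mathbb Ez^*(0)=2\,\mathbb E\xi'(0)^2$, and the sum is $\beta$. □

*Proof of the lower bound in Theorem 2.* Consider policies satisfying (10)–(12), along a subsequence on which $s/K$ converges. Let $\tilde v=1/h_n-1$ on regular pieces and $\tilde v=0$ elsewhere. Choose $\tau$ uniformly in $[0,T]$, independently of the system, and define

$$z_m(r)=\frac{Q(\tau+K^2r)}K,\qquad W_m(r)=\frac{R(\tau+K^2r)-R(\tau)-K^2r}K,\qquad X_m(r)=\frac1K\int_\tau^{\tau+K^2r}\tilde v\,dt.$$

The count $D$ is within one of its linear interpolation, which has slope $1+\tilde v$ on regular pieces. So (11) gives $z_m(r)=z_m(0)+W_m(r)-X_m(r)+o_{\mathbb P}(1)$ for each $r$. By (2) and (10),

$$\mathbb Ez_m(0)+\mathbb E\int_0^1X_m'^2\,dr\le s/K+o(1). \tag{19}$$

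The same bound holds on every unit interval. Thus $z_m(0)$ is tight, and $X_m$ is tight for locally uniform convergence.

To identify the limit of $W_m$, take a compactly supported step function $a$ and put $a_n=K^{-1}a((t_n+mS_n-\tau)/K^2)$. Then $\int a\,dW_m=\sum_na_n-K\int a$. Write $\mathbb E_n$ for conditioning on $\tau$ and $\mathcal H_{n-1}$. By (12),

$$\sum_n\mathbb E_na_n=K\int a(r)\bar\Lambda(\tau+K^2r)\,dr=K\int a+o_{\mathbb P}(1),\qquad \sum_n\mathbb E_na_n^2=\int a^2+o_{\mathbb P}(1).$$

Since $f$ is bounded, $|\mathbb E_na_n|\le CK/m$, so $\sum_n(\mathbb E_na_n)^2=O_{\mathbb P}(K^2/m)$. The martingale differences $a_n-\mathbb E_na_n$ are $O(1/K)$, and the sum of their conditional variances tends to $\int a^2$ in probability. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $\int a\,dW_m\Rightarrow\mathscr N(0,\int a^2)$. Hence the finite-dimensional laws of $W_m$ converge to those of $W$.

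Pass to a joint subsequential limit of $z_m(0)$, $X_m$ and the values of $W_m$ at rational points. The limit $z=z(0)+W-X$ is continuous and nonnegative. Shifting $\tau$ by $K^2r$ changes its law by $o(1)$ in total variation, so $z$ is jointly stationary with the increments of $W$. By lower semicontinuity, (19) passes to the limit and $X$ is locally absolutely continuous. Lemma 5 gives $\lim s/K\ge\beta$. □

*Proof of the upper bound in Theorem 2.* Fix a small $\varepsilon>0$. By ergodicity we can choose $L\ge\varepsilon^{-2}$, and then $A\ge L$, such that with probability greater than $1-\varepsilon$,

$$\frac1L\int_0^L(z^*+\xi'^2)\,dr<\beta+\varepsilon\qquad\text{and}\qquad\sup_{[0,L]}|\xi'|\le A. \tag{20}$$

Let $0\le s\le3K$ and divide time into blocks of length $LK^2$, which is less than $s_0m$ for large $m$. By (C), all returns in a block come from earlier blocks. At the start of a block the dispatcher therefore knows $R$, $Z$ and $Y_0$ throughout it. Let $Y^*$ minimize the block average of

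$$V^*=(b+R-Y^*)/K+K^2((Y^*)'-1)^2$$

subject to $Y^*\le b+R$ and $|(Y^*)'-1|\le A/K$. The minimizer exists and is unique, by compactness and strict convexity in the derivative. Call the block *good* if the minimum is at most $\beta+2\varepsilon$ and $Z>0$ on the closed block.

Let $\ell(t)$ be the distance to the nearest end of the block, divided by $K$. In good blocks let $Y$ be the median of $Y_0-\ell$, $Y^*$ and $Y_0+\ell$. In the other blocks let $Y=Y_0$. Dispatch whenever $Y$ reaches a new integer. The process $Y$ is continuous and $Y\le b+R$, so a bus is always available.

Departures in earlier blocks are functions of returns already observed, and trips begun in the current block have zero hazard. So $R$ still has $\mathcal F_t$-intensity $\Lambda$. In a good block, almost everywhere either $Y'=(Y^*)'$ or $|v-v_0|=1/K$. The policy is therefore a perturbation, and Lemma 4 applies.

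We next bound the expected fraction of bad blocks. Before $Z$ reaches zero it spends at least one unit of time in $[0,1]$. The fraction of blocks containing a zero is thus at most $2LK^2\,\bar{\mathbb P}(Z\le1)=o(1)$. Now define $W_m$ as above, with $\tau$ the start of a uniformly chosen block. Since $\|\Lambda-1\|_1=o(1/K)$, it differs uniformly on $[0,L]$ by $o_{\mathbb P}(1)$ from a martingale with jumps $1/K$ whose predictable variation at $r$ tends to $r$. Hence $W_m\Rightarrow W$ in the uniform topology (Ethier and Kurtz 1986, Theorem 7.1.4). The block minimum is a 2-Lipschitz function of $W_m$ in the supremum norm. By (20), the fraction of bad blocks is at most $\varepsilon+o(1)$.

Let $B$ consist of the bad blocks and the times at which $Y\ne Y^*$. In a good block, at distance more than $\sqrt L\,K^2$ from its ends, $Y\ne Y^*$ implies $V+V^*>\sqrt L$. Markov's inequality gives $\bar{\mathbb P}(B)\le C\varepsilon+o(1)$. Lemma 4(b) with $M=\varepsilon^{-4/5}$ then gives $\langle V;B\rangle\le C\varepsilon^{1/5}+o(1)$. In good blocks $Y$ lies between $Y_0$ and $Y^*$, so almost everywhere

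$$(b+R-Y)/K+K^2v^2\le V^*\mathbf 1_{\rm good}+(2V+2)\mathbf 1_B.$$

With Lemma 4(c) this yields $\langle Q\rangle+m[d(h)]\le(\beta+C\varepsilon^{1/5}+o(1))K$, where $C$ does not depend on $\varepsilon$. Equality in (3) shows that $\lceil m+(\beta+2C\varepsilon^{1/5})K\rceil$ buses suffice for large $m$. □

### 3.6 Constant Headways

For a constant headway $u$ put $Y(t)=D(t)+\min\{(t-t_{D(t)})/u,1\}$ and $Z=b+1+R-Y$. Then $Q\le Z\le Q+1$, and $Z=0$ exactly when a departure is overdue. We have $Y'=1+v=\mathbf 1_{\{Z>0\}}/u$, so (7) applies. Each headway is $u+I_n$ with $I_n\le mS_{n-1}$. Writing $\iota=\bar{\mathbb P}(Z=0)$, we have $\lambda=(1-\iota)/u$.

*Proof of Theorem 3.* For the lower bound, suppose that (1) holds with $s\le\sqrt m$. Lemma 1 gives $\langle Q\rangle\le s$, $[d(h)]\le m^{-1/2}$ and $1\le\lambda\le1+m^{-1/2}$.

Since $\Lambda\le2\rho$, each empty period lasts at least two time units with conditional probability at least $e^{-4\rho}$. In that case $d(h_n)\ge c_0I_n/2$ by (2). So the number of empty periods per unit time is at most $C[d(h)]$, and so is the fraction of time in periods longer than two. Hence $\iota=O(m^{-1/2})$ and $1/u=1+O(m^{-1/2})$. Thus $\|v\|_1=O(m^{-1/2})$, and (4) gives the same bound for $\|\Lambda-1\|_1$.

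Take $p(z)=\min(z,2s+3)$ in (7). Since $\langle Z\rangle\le s+1$,

$$\frac14\le\frac12\bar{\mathbb P}(Z\le2s+2)\le\langle(\bar p-p)(Z)\rangle\le\frac{C(2s+3)}{\sqrt m}.$$

This proves $s\ge\sqrt m/C$.

For the upper bound, take $u=1-A/\sqrt m$ and $b=\lceil m/u\rceil$. The constants below do not depend on $A$, once $m$ is large. The first identity of (4) gives $u^{-1}\bar F_m*\mathbf 1_{\{Z=0\}}\le Z/m+\mathcal E$. Since $f\le\rho\bar F$, the second gives

$$1/u-\Lambda\le\rho Z/m+\mathcal E.$$

In particular $\bar{\mathbb P}(Z=0,\Lambda<1/2)=O(m^{-5})$. With $p(z)=(1-z/\sqrt m)^+$, identity (7) becomes

$$\iota/u=\langle p(Z)(1/u-\Lambda)\rangle+\langle\Lambda(p-\bar p)(Z)\rangle\le C/\sqrt m.$$

Lemma 3 now gives $[I+I^2]\le C/\sqrt m$. The last piece is negligible as in Lemma 1, and $\lambda\to1$. Therefore

$$\mathscr G_T-c\le\lambda(\phi(u)-cu)+C[I+I^2]\le\frac{C-(k(1)-c-o(1))A}{\sqrt m}.$$

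This is negative for a sufficiently large fixed $A$, and $b-m\le2A\sqrt m+1$. □

## 4 APPLICATION TO TWO SERVICE CRITERIA

We begin with the original objective of Osuna and Newell (1972).

**Corollary 1** Let the trips be $\mu S_n$, with $S_n$ satisfying (A). As $b\to\infty$, the infimum of the mean passenger wait with $b$ buses is as shown in Table 1.

Table 1: Optimal mean wait for a large fleet.

| Policies | Mean wait divided by $\mu/(2b)$ |
|---|---|
| Constant headway | $1+\Theta(b^{-1/2})$ |
| Causal | $1+(\alpha+o(1))\,b^{-2/3}$ |
| Informed, under (C) | $1+(\beta+o(1))\,b^{-2/3}$ |

*Proof.* For $k(x)=x$ we have $h^*=2c$, $\theta=1$ and $m=\mu/(2c)$, and after rescaling the problem depends on $c$ only through $m$. Extra buses can be left unused, so the last two rows follow from Theorems 1 and 2 with $m=b-(\alpha\pm\varepsilon)b^{1/3}$ and $m=b-(\beta\pm\varepsilon)b^{1/3}$. The first row follows from Theorem 3, whose construction produces every large integer $b$ as $m$ varies. □

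In the airport problem passengers wait at a car park, and the limit $w$ on their wait is fixed. Suppose that bus $n$ reaches the car park at time $A_n=t_n+\omega_n$, up to a common constant. The delays $\omega_n$ are i.i.d. in $[0,\zeta]$ and independent of $U$ and the $S_n$, so the dispatcher does not observe them. Buses may overtake each other.

**Corollary 2** Suppose that (A) holds, that $k(x)=\mathbb P(x+\omega_2-\omega_1>w)$ satisfies (B), and that $\zeta<w$ and $3\zeta<(k(h^*)-c)h^*$. Replace (1) by the requirement that the long-run fraction of passengers who wait more than $w$ at the car park be at most $c$. Then Theorems 1–3 remain true, with (C) again needed for the upper bound in Theorem 2.

*Proof.* Set $h^*=1$. Since $\zeta<w$, every bus arriving after a gap longer than $w$ was dispatched later than every bus arriving before it. The arrival times of passengers who wait too long therefore have total length

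$$\sum_n\Big(\min_{j\ge n}A_j-\max_{j<n}A_j-w\Big)^+.$$

Term $n$ is at most $(A_n-A_{n-1}-w)^+$, whose mean given the departures is $\phi(h_n)$. The ends of $[0,T]$ contribute a bounded error, so the upper bounds carry over.

Term $n$ falls short of that quantity by at most $\zeta\mathbf 1_{\{h_{n-1}<\zeta\}}+\zeta\mathbf 1_{\{h_{n+1}<\zeta\}}$. Hence (3) holds with $d$ replaced by

$$\tilde d(h)=d(h)-\frac{2\zeta}{k(1)-c}\mathbf 1_{\{h<\zeta\}}.$$

For $h<\zeta$ we have $(k(1)-c)\tilde d(h)\ge k(1)-c-3\zeta>0$. Thus $\tilde d$ satisfies the lower estimate and the expansion in (2). The lower bounds use no other property of $d$. □

For example, take $w=10$ minutes, $c=0.05$ and delays uniform over one minute. Then $h^*\approx10.5$, $k(h^*)\approx0.88$ and $\theta\approx3.14$, and the conditions on $k$ and $\zeta$ hold. The optimal number of spare buses is asymptotic to approximately $3.42\,m^{1/3}$.

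REMARK. A fixed limit $w$ at the depot itself gives $k'(h^*)=0$, which (B) excludes. In the example, the curvature comes from the random delay on the way to the car park.

## 5 CONCLUDING REMARKS

For large fleets in this model, the choice of policy class changes the order of the spare fleet. Letting the headway respond to the depot stock lowers it from $m^{1/2}$ to $m^{1/3}$. The rest of the observed history brings no further gain to leading order. Under (C), perfect prediction of returns saves about 46% of the remaining spare buses.

The theorems are asymptotic and give no error bound for a small fleet. Although the constants do not depend on the trip distribution, we do not claim that the convergence is uniform in it, and constant trips need only $\lceil m\rceil$ buses. The regime in which the spread of trip times grows more slowly than their mean is not covered. Neither are finite bus capacities or boarding times that depend on the headway. For those models, the Airy rule with $K$ treated as a tunable parameter is a natural family to explore by simulation.
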